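# Minimax Denoising in Blind Two-Dimensional Super-Resolution Without a Minimum Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the denoising of $L$ samples of a sum of $R$ time-delayed and frequency-shifted unknown waveforms from a known random subspace of dimension $K$. The existing guarantee assumes separated shifts, random waveform coefficients, and a lower bound on $L$. We construct an estimator, computed by convex programs, that needs none of the three. At noise variance $\sigma^2$, its mean-squared error is at most $\sigma^2R(K+\log L)/L$ times a factor polylogarithmic in $L$ and the signal-to-noise ratio. The extra factor disappears under the earlier hypotheses, and also for arbitrary shifts once $L\gtrsim R^4(K+\log L)\log^3L$. A matching lower bound shows that this rate is optimal, and that the previously stated rate of order $L^{-3/2}$ cannot hold.

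## I. Introduction

Super-resolution aims to recover continuous parameters from coarse measurements. Convex optimization locates separated point sources exactly [2], and the same is true for delay-Doppler shifts of a known random waveform [3]. In the blind problem the waveforms are unknown as well. Exact recovery under a subspace model is studied in [4] for one dimension (1D) and in [5] for two dimensions (2D).

With noise, the basic question is the mean-squared error (MSE) of the reconstructed signal. The work in [6] gives near-minimax rates for separated spectral lines. The work in [7] treats the 1D blind problem and obtains $\sigma^2R^2K/L$ up to logarithms. For the 2D blind problem, Suliman and Dai [1, Theorem 1] state that atomic norm denoising achieves

$$\frac1L\|\hat y-y^*\|_2^2\le C\sigma^2\frac{\sqrt{K^3R}}{L^{3/2}}\log N\sqrt{\log(C(K+1)N)},\qquad L=2N+1. \tag{1}$$

They assume shifts separated by $2.38/N$, uniformly random waveform coefficients, and at least of order $RK\log^4L$ samples.

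Two other lines of work avoid separation. Adaptive filtering [8]–[10] denoises a fully observed sum of exponentials, and is near-minimax in 1D [10]. Low-rank Hankel methods handle 1D signals under Gaussian measurements [11], [12]. They also handle missing samples [13] and the 1D blind problem [14] under incoherence conditions. None of these covers the present problem, in which an $L\times L$ array is seen through only $L$ dependent measurements.

### A. Contributions and Related Work

We remove the separation, the random coefficients, and the sample size condition from [1, Theorem 1]. We also determine the minimax rate, which is $\sigma^2R(K+\log L)/L$. In particular, (1) is false for large $L$, whatever the estimator.

The main difficulty is that clustered shifts can concentrate the array near its edges, where few measurements see it. Our estimator therefore alternates two steps. A least-squares step with a weighted Hankel penalty turns an atomic norm error bound into a Euclidean one. A filtering step turns this back into an atomic norm bound of half the size. The filters must be one-sided to reach the edges. Exact one-sided filters have a cost quadratic in $R$ [10], but we show that accuracy $\epsilon$ costs only $R\log(1/\epsilon)$.

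Several tools are borrowed. Fitting a filter to the data and comparing it with an ideal filter is due to Juditsky and Nemirovski [8]. The sup-norm constraint on the filter, filters defined by quadratic forms, and multiscale windows appear in [10]. Our treatment of the random subspace follows [15], the block Hankel lift follows [13], [14], and its dyadic analysis is in the spirit of [16]. Duplicating the data to select an estimate is taken from [17]. Other sources are credited where they are used.

### B. Paper Organization

Section II gives the model and Section III the results. Section IV defines the estimator, Section V proves the upper bounds, and Section VI concludes. The appendices prove the lemmas and the lower bound.

### C. Notations

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The Euclidean norm of the entries of a vector $v$ indexed by $I$ is $\|v\|_I$. Index intervals consist of integers, $\mathcal J=[-N,N]$, and a *box* is a product of two intervals. The positive constants $C,c,C_1,\dots$ depend only on $\widetilde K$ in Assumption 1, and $C,c$ may change between lines.

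## II. The Super-Resolution Problem

As in [1], we observe $y=y^*+\omega$ with $\omega\sim\mathcal{CN}(0,\sigma^2\mathbf I_L)$ and

$$y^*(p)=\frac1L\sum_{j=1}^Rc_j\sum_{k,l\in\mathcal J}d_l^Hh_j\,e^{i2\pi k(p-l)/L}e^{i2\pi(pf_j-k\tau_j)},\qquad p\in\mathcal J .$$

The $d_l^H$ are the rows of a known matrix $D\in\mathbb C^{L\times K}$, with $K\le L$. The number $R\geq1$, the amplitudes $c_j\in\mathbb C$, the unit vectors $h_j\in\mathbb C^K$, and the shifts $r_j=(\tau_j,f_j)\in(\mathbb R/\mathbb Z)^2$ are unknown.

For $m=(p,k)$ and $r=(\tau,f)$, let $e_r(m)=e^{i2\pi(pf-k\tau)}$. An *array* is a map from a box to $\mathbb C^K$. We have $y^*=\mathcal X(Z_o)$, where

$$Z_o=\sum_{j}c_jh_je_{r_j},\qquad[\mathcal X(Z)]_p=\frac1L\sum_{k,l\in\mathcal J}e^{i2\pi k(p-l)/L}d_l^HZ(p,k).$$

An array on $I\times\mathcal J$ determines $\mathcal X(Z)$ on $I$. For a box $B\subset\mathcal J^2$, define

$$\|Z\|_B^2=\frac1L\sum_{m\in B}\|Z(m)\|_2^2,\qquad\|Z\|_{\mathcal A(B)}=\inf\Big\{\sum_s\|x_s\|_2:\ Z=\sum_sx_se_{r'_s}\text{ on }B\Big\}.$$

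For $B=\mathcal J^2$, the latter is the atomic norm of [1] up to a Fourier transform.

Let $\mathcal G$ be the grid of spacing $1/(8L)$ in both coordinates. Define $\|\cdot\|_{\mathcal G(B)}$ in the same way, with all $r'_s\in\mathcal G$. By Bernstein's inequality, the supremum of a trigonometric polynomial with spectrum in $\mathcal J^2$ is at most twice its maximum on $\mathcal G$. Duality gives

$$\|Z\|_{\mathcal A(B)}\le\|Z\|_{\mathcal G(B)}\le2\|Z\|_{\mathcal A(B)}. \tag{2}$$

## III. Main Result

**Assumption 1.** The entries $\zeta$ of $D$ are independent of one another and of $\omega$. They satisfy $\mathbb E\zeta=0$, $\mathbb E|\zeta|^2=1$, and $\Pr[|\zeta|\ge t]\le2e^{-t^2/(2\widetilde K^2)}$ for all $t>0$.

### Remarks on the Assumption

Assumptions 1 and 2 of [1] imply ours, after adjusting $\widetilde K$. To see this, apply their concentration property to the real and imaginary parts of one coordinate. We assume nothing about the $h_j$.

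We call a set of shifts *$\delta$-separated* if $\max(|\tau_j-\tau_{j'}|,|f_j-f_{j'}|)\ge\delta$ for $j\ne j'$, in the wrap-around distance. Throughout,

$$\kappa=K+\log L,\qquad\Gamma^2=\kappa\log^3L,\qquad A=\sum_j|c_j|,\qquad\Lambda=\log(L+A/\sigma).$$

**Theorem 1.** *Under Assumption 1, the estimator $\hat y$ of Section IV, which uses only $y$, $D$, $\sigma$ and $\widetilde K$, has the following properties. For any $R$, $c_j$, $h_j$ and $r_j$, they hold with probability at least $1-C/L$.*

*(a) With no further condition,*

$$\frac1L\|\hat y-y^*\|_2^2\le C\sigma^2\frac{R(K+\log L)}{L}\,\Lambda^2\log^3L .$$

*(b) If $L\ge CR\Gamma^2\Lambda^2$, then*

$$\frac1L\sum_{|p|\le N/2}|\hat y(p)-y^*(p)|^2\le C\sigma^2\frac{R(K+\log L)}{L}.$$

*(c) We have*

$$\frac1L\|\hat y-y^*\|_2^2\le C\sigma^2\frac{R(K+\log L)}{L} \tag{3}$$

*under either of the following conditions:*

*(i) $L\ge C\Gamma^2R^2\min(R,\Lambda)^2$;*

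*(ii) the shifts split into $\nu$ classes, each $(2.38\nu/N)$-separated, and $L\ge C^\nu R\Gamma^2$.*

**Theorem 2.** *Let Assumption 1 hold and $L\ge CR\Gamma^2$. For every estimator there are $(2.38/N)$-separated shifts and amplitudes such that, with the $h_j$ independent and uniform on the unit sphere,*

$$\Pr\Big[\frac1L\|\hat y-y^*\|_2^2\ge c\sigma^2\frac{R(K+\log L)}{L}\Big]\ge\frac12 .$$

### Remarks on the Theorems

The signals in Theorem 2 satisfy the assumptions of [1]. Fixing $R$ and $K$ and letting $L\to\infty$ therefore contradicts (1).

Since $\Gamma^2\le2K\log^4L$, condition (ii) with $\nu=1$ covers the hypotheses of [1], up to the value of the constant. Larger $\nu$ allows clusters of $\nu$ arbitrarily close shifts, and is the Rayleigh regularity condition of [18]. Parts (a), (b) and (c)(i) place no restriction on the shifts. Neither (ii) nor the condition $L\ge C\Gamma^2R^4$ involves the amplitudes.

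The result has two limitations. First, our estimator is not the single program of [1]. Second, when neither (i) nor (ii) holds, our bound over all $L$ samples exceeds (3) by the factor $\Lambda^2\log^3L$.

## IV. Problem Solution

Draw an independent $\tilde\omega\sim\mathcal{CN}(0,\sigma^2\mathbf I_L)$, and set $y'=y+\tilde\omega$ and $y''=y-\tilde\omega$. The noises $\omega'=y'-y^*$ and $\omega''=y''-y^*$ are independent, with law $\mathcal{CN}(0,2\sigma^2\mathbf I_L)$. We build candidates from $y'$ and select among them with $y''$.

**Windows.** Assign each point of an interval to its nearer endpoint, with ties going to the left, and let $l$ be its distance from that endpoint. The points with the same endpoint and with $2^a\le l+1<2^{a+1}$ form a *window of level $a$*. Such a window has at most $2^a$ points and lies at distance at least $2^a-1$ from both endpoints.

**Penalty.** Let the sides of $B$ have $n_1$ and $n_2$ points. For a corner $v$ of $B$, let $Z_v(l_1,l_2)$ be the value of $Z$ at distances $l_1,l_2$ from $v$. With $w(u)=((u_1+1)(u_2+1))^{-1/4}$, define

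$$\mathcal H_v(Z)=L^{-1/2}\big[w(u)w(u')Z_v(u+u')\big]_{u,u'},\qquad\Omega_B(Z)=\sum_v\|\mathcal H_v(Z)\|_* .$$

Here $u,u'$ range over $[0,\lfloor\frac{n_1-1}2\rfloor]\times[0,\lfloor\frac{n_2-1}2\rfloor]$, and each entry is a $K\times1$ block. Each exponential gives a matrix of rank one, and $\sum_{s=0}^l((s+1)(l-s+1))^{-1/2}\le4$. Hence

$$\operatorname{rank}\mathcal H_v(Z_o)\le R,\qquad\|\mathcal H_v(Z)\|_F\le4\|Z\|_B. \tag{4}$$

**Filters.** Let $\phi$ be a scalar sequence supported in a box $F\ni0$. Put

$$(\phi Z)(m)=\sum_s\phi(s)Z(m+s),\qquad\hat\phi(r)=\sum_s\phi(s)e_r(s).$$

Then $\phi e_r=\hat\phi(r)e_r$. If $Z$ is defined on $B$, then $\phi Z$ is defined on $B\ominus F=\{m:m+F\subset B\}$. For a parameter $M\geq 1$ and a small constant $\eta$, let

$$\Phi_F=\Big\{\phi:\ \operatorname{supp}\phi\subset F,\ \max_{\mathcal G}|\hat\phi|\le M,\ \|\phi\|_2\le\frac{\eta}{M\Gamma\sqrt L}\Big\}.$$

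**Runs.** Let $n=\lfloor0.64N\rfloor$, $F_+=[0,n]$ and $F_-=[-n,0]$. A *run* has parameters $M$ and $T$, boxes $B_t=I_t\times\mathcal J$ for $0\le t\le T$, and a family of supports. There are two kinds.

- A *global run* has $I_t=\mathcal J$ and the four supports $F_\pm\times F_\pm$.
- A *local run* belongs to a window $I$ of $\mathcal J$, of level $a$. With $b=\lfloor(2^a-1)/(2T)\rfloor$, it has $I_t=I+[-2bt,2bt]\subset\mathcal J$ and the two supports $[-b,b]\times F_\pm$.

Let $\mu=C_1\sigma\sqrt\kappa$, and start from $\mathcal C_T=\{Z:\Gamma\|Z\|_{\mathcal G(B_T)}\le2^T\sigma\}$. For $t=T,\dots,0$, compute

$$G_t\in\operatorname*{argmin}_{Z\in\mathcal C_t}\ \tfrac12\|y'-\mathcal X(Z)\|_{I_t}^2+\mu\,\Omega_{B_t}(Z). \tag{5}$$

If $t\ge1$, compute for each support $F$

$$\phi_F\in\operatorname*{argmin}_{\phi\in\Phi_F}\|G_t-\phi G_t\|_{B_t\ominus F}. \tag{6}$$

Then, with $P_F=B_{t-1}\cap(B_t\ominus F)$, set

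$$\mathcal C_{t-1}=\big\{Z\text{ on }B_{t-1}:\ \Gamma\|Z-\phi_FG_t\|_{\mathcal G(P_F)}\le2^{t-1}\sigma\ \text{ for all }F\big\}.$$

If this set is empty, the remaining iterates are set to zero.

**Selection.** The candidates are:

1. the vector $y'$;
2. the vectors $\mathcal X(G_t)$, $t\le\log_2L$, from the global runs with integer $M\le L$ and $T=\lceil\log_2(L+\|y'\|_2/\sigma)\rceil$;
3. for integers $1\le T\le L$, $0\le t\le T$ and $0\le a_0\le\log_2L$, the vector that equals $y'$ on the windows of level below $a_0$, and on every other window equals $\mathcal X(G_t)$ from that window's local run with $M=2$.

On each of the two sets $\{|p|\le N/2\}$ and $\{|p|>N/2\}$, the estimate $\hat y$ equals the candidate closest to $y''$ on that set.

Both (5) and (6) are semidefinite programs of size polynomial in $L$, and we assume that they are solved exactly. Their number is polynomial in $L$ and $\log(2+\|y'\|_2/\sigma)$.

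## V. Proof of Theorem 1

We may assume that $L$ exceeds a large constant, since otherwise the probability bound is vacuous. We begin with two probabilistic lemmas, proved in Appendices A and B.

**Lemma 1.** *With probability at least $1-C/L$, for all intervals $I\subset\mathcal J$ and all arrays $Z$ on $B=I\times\mathcal J$,*

$$\|Z\|_B\le2\|\mathcal X(Z)\|_I+C\Gamma\|Z\|_{\mathcal A(B)} .$$

**Lemma 2.** *If $C_1$ is large enough, then with probability at least $1-C/L$, for all such $I$ and $Z$,*

$$\Big|\sum_{p\in I}\overline{\omega'(p)}[\mathcal X(Z)]_p\Big|\le\mu\big(\Omega_B(Z)+\Gamma\|Z\|_{\mathcal A(B)}\big).$$

We work on these two events and on the event $\|\omega'\|_2\le C\sigma\sqrt L$. The next lemma is proved in Appendix C.

**Lemma 3.** *(i) If $\phi$ is supported in $F$, then*

$$\|\phi Z\|_{B\ominus F}\le\|\hat\phi\|_\infty\|Z\|_B,\qquad\|\phi Z\|_{\mathcal A(B\ominus F)}\le\sqrt L\,\|\phi\|_2\|Z\|_B .$$

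*(ii) Suppose that one side of $B\subset\mathcal J^2$ is the union of an initial and a final subinterval sharing at least $L/25$ points. If $P,P'$ are the corresponding sub-boxes, then*

$$\|Z\|_{\mathcal A(B)}\le C\big(\|Z\|_{\mathcal A(P)}+\|Z\|_{\mathcal A(P')}\big).$$

We have $L-3n\ge L/25$. Applying (ii) in one coordinate for a local run, and in both for a global run, gives

$$\|Z\|_{\mathcal A(B_{t-1})}\le C\max_F\|Z\|_{\mathcal A(P_F)},\qquad\|Z\|_{\mathcal A(P_F)}\le C\max_{F'}\|Z\|_{\mathcal A((B_t\ominus F)\ominus F')}. \tag{7}$$

Set $\epsilon=L^{-3}\sigma/(\sigma+A)$. Call a run *admissible* if $M\le L$ and each $\Phi_F$ contains a filter $\phi_F^o$ with $|1-\hat\phi_F^o(r_j)|\le\epsilon$ for all $j$.

**Proposition 1.** *Let $\eta$ be a small enough constant, $R\kappa\le L$, and $t_*=\lceil\frac12\log_2(R\kappa)\rceil$. In an admissible run with $T\ge\log_2L$ and $Z_o\in\mathcal C_T$,*

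$$\|\mathcal X(G_{t_*})-y^*\|_{I_0}\le C\sigma\sqrt{R\kappa}.$$

*Proof.* Suppose that $Z_o\in\mathcal C_t$. Write $H=G_t-Z_o$, $B=B_t$ and $\Omega=\Omega_B$. The constants in the first two steps do not depend on $\eta\le1$.

*The least-squares step.* Both $G_t$ and $Z_o$ lie in $\mathcal C_t$, so (2) and (7) give $\Gamma\|H\|_{\mathcal A(B)}\le C2^t\sigma$.

We use the standard decomposition of the nuclear norm [19]. Let $X$ have rank at most $R$. Let $E_\perp$ be the compression of a matrix $E$ to the orthogonal complements of the row and column spaces of $X$. Then $\|X+E_\perp\|_*=\|X\|_*+\|E_\perp\|_*$, and $E-E_\perp$ has rank at most $2R$. Therefore

$$\|E\|_*+\|X\|_*-\|X+E\|_*\le2\|E-E_\perp\|_*\le2\sqrt{2R}\,\|E\|_F .$$

Together with (4), this gives $\Omega(H)+\Omega(Z_o)-\Omega(G_t)\le C\sqrt R\,\|H\|_B$.

Compare the objective of (5) at $G_t$ and at $Z_o$, and apply Lemma 2 and then Lemma 1:

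$$\tfrac12\|\mathcal X(H)\|_{I_t}^2\le\mu\big(\Gamma\|H\|_{\mathcal A(B)}+C\sqrt R\|H\|_B\big)\le C\mu\sqrt R\,\big(\|\mathcal X(H)\|_{I_t}+2^t\sigma\big).$$

Solving this inequality and using Lemma 1 again, we obtain

$$\|\mathcal X(H)\|_{I_t}+\|H\|_B\le C\sigma\big(\sqrt{R\kappa}+2^t\big). \tag{8}$$

*The filtering step.* Let $t\ge1$, $\Delta=\|H\|_B$, and $Y=Z_o-\phi_FZ_o$. Every $\phi\in\Phi_F$ satisfies $\|1-\hat\phi\|_\infty\le3M$. Hence $Y$ is a sum of exponentials with the same shifts $r_j$, and the norms of its coefficients sum to at most $3MA$.

By (6) and Lemma 3(i),

$$\|G_t-\phi_FG_t\|_{B\ominus F}\le\|G_t-\phi_F^oG_t\|_{B\ominus F}\le3M\Delta+\sqrt L\,\epsilon A .$$

It follows that $\|Y\|_{B\ominus F}\le6M\Delta+\sqrt L\,\epsilon A$.

For each support $F'$, write $Y=\phi_{F'}^oY+(Y-\phi_{F'}^oY)$. The second term has atomic norm at most $3M\epsilon A$. By Lemma 3(i), $M\le L$ and $\Gamma\le2L$,

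$$\Gamma\|Y\|_{\mathcal A((B\ominus F)\ominus F')}\le\frac\eta M\big(6M\Delta+\sqrt L\epsilon A\big)+3\Gamma M\epsilon A\le6\eta\Delta+\frac{7\sigma}L .$$

Now $\phi_FG_t-Z_o=\phi_FH-Y$, and Lemma 3(i) gives $\Gamma\|\phi_FH\|_{\mathcal A(P_F)}\le\eta\Delta$. By (2) and (7),

$$\Gamma\|\phi_FG_t-Z_o\|_{\mathcal G(P_F)}\le C\eta\Delta+C\sigma/L. \tag{9}$$

*Induction.* If $t>t_*$, then (8) gives $\Delta\le C2^t\sigma$. For small $\eta$ and large $L$, the right side of (9) is at most $2^{t-1}\sigma$, so $Z_o\in\mathcal C_{t-1}$. Thus $Z_o\in\mathcal C_{t_*}$, and (8) at $t=t_*$ proves the claim. ∎

It remains to show that admissible runs exist. The next two lemmas are proved in Appendices D and E.

**Lemma 4.** *For arbitrary shifts, integers $b,n\ge0$, and $\epsilon'>0$, there is a filter supported in $[-b,b]\times[0,n]$ with*

$$\|1-\hat\phi\|_\infty\le1,\qquad\max_j|1-\hat\phi(r_j)|\le\epsilon',\qquad\|\phi\|_2^2\le\frac{R\log(1+\epsilon'^{-2})}{(b+1)(n+1)} .$$

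*The same holds with $[-n,0]$ in place of $[0,n]$, and with the coordinates exchanged.*

**Lemma 5.** *Under either condition of Theorem 1(c), one of the global runs is admissible.*

We now complete the proof.

*Selection.* There are at most $CL^3$ candidates, and they are independent of $\omega''$. Restrict all vectors to one of the two selection sets. With probability at least $1-C/L$, every candidate $v$ satisfies

$$|\langle\omega'',v-y^*\rangle|\le\beta\|v-y^*\|_2,\qquad\beta=C\sigma\sqrt{\log L}.$$

Expanding $\|y''-\hat y\|_2^2\le\|y''-v\|_2^2$ gives

$$\|\hat y-y^*\|_2^2-\|v-y^*\|_2^2\le2\beta\big(\|\hat y-y^*\|_2+\|v-y^*\|_2\big).$$

Hence $\|\hat y-y^*\|_2\le\|v-y^*\|_2+2\beta$. Since $\beta^2\le C\sigma^2R\kappa$, it suffices to exhibit one candidate that satisfies each bound.

*Parts (a) and (b).* Let $a_0$ be the least integer with $2^{a_0}\ge C_2R\Gamma^2\Lambda^2$, where $C_2$ is large. If $2^{a_0}>N/4$, the candidate $y'$ proves (a), and the hypothesis of (b) fails when its constant is large enough.

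Otherwise, take $T=\lceil\log_2(L+2\Gamma A/\sigma)\rceil$, so that $T\le C\Lambda\le L$. By (2), $Z_o\in\mathcal C_T$ in every local run with this $T$. On a window of level $a\ge a_0$ we have $b+1\ge2^a/(2T)$. Lemma 4 then provides filters of accuracy $\epsilon$ with $\|\hat\phi\|_\infty\le2$ and

$$\|\phi\|_2^2\le\frac{CR\Lambda^2}{2^aL}\le\frac{\eta^2}{4\Gamma^2L}.$$

These runs are therefore admissible. By Proposition 1, the candidate indexed by $(T,t_*,a_0)$ has squared error at most $C\sigma^2R\kappa$ on each such window.

There are at most $C\log L$ windows. Those of level below $a_0$ contain fewer than $2^{a_0+1}$ points in total. With probability at least $1-1/L$, they contribute at most $C\sigma^22^{a_0}$. Summing proves (a). The set $\{|p|\le N/2\}$ meets at most four windows, each with $2^a>N/4$, which proves (b).

*Part (c).* Take the run given by Lemma 5, and let $B=\mathcal J^2$. Write $Z_o=\phi_F^oZ_o+(Z_o-\phi_F^oZ_o)$. Lemma 3(i), (7) and Lemma 1 give

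$$\Gamma\|Z_o\|_{\mathcal A(B)}\le C\eta\|Z_o\|_B+\frac{C\sigma}L\le C\eta\big(\|y^*\|_2+\Gamma\|Z_o\|_{\mathcal A(B)}\big)+\frac{C\sigma}L .$$

For small $\eta$, this implies

$$\Gamma\|Z_o\|_{\mathcal G(B)}\le\|y^*\|_2+\sigma\le\|y'\|_2+L\sigma\le2^T\sigma .$$

Thus $Z_o\in\mathcal C_T$, and Proposition 1 shows that the candidate $\mathcal X(G_{t_*})$ satisfies (3). ∎

## VI. Conclusions

We showed that blind 2D denoising by convex programming requires neither separated shifts nor random waveform coefficients, and we identified its minimax rate. Two questions remain open: 1) whether (3) can be attained efficiently for arbitrary shifts when $L$ is nearly linear in $RK$, and 2) whether a single convex program can replace the iteration.

## Appendix A: Proof of Lemma 1

We use the following form of [15, Theorem 3.1]. Let $\zeta=\operatorname{vec}(D)$, and let $\mathcal V$ be a set of matrices with Frobenius norms at most $d_F$ and spectral norms at most $d_2$. Let $\gamma=\int_0^{d_2}\sqrt{\log\mathcal N(\rho)}\,d\rho$, where $\mathcal N(\rho)$ is the covering number of $\mathcal V$ in the spectral norm. For $s\ge1$, with probability at least $1-2e^{-s}$,

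$$\sup_{V\in\mathcal V}\big|\|V\zeta\|_2^2-\|V\|_F^2\big|\le C\big[(\gamma+\sqrt s\,d_2)(\gamma+d_F)+sd_2^2\big]. \tag{10}$$

For $E\subset\mathcal J^2$ we have $\mathcal X(1_Exe_r)=V_{E,r}Dx$, where

$$[V_{E,r}]_{p,l}=\frac1L\sum_{k:(p,k)\in E}e^{i2\pi k(p-l)/L}e_r(p,k),\qquad\|V_{E,r}\|_F^2=\frac{|E|}L .$$

If $E$ is a product set, then $V_{E,r}$ is a product of unitary matrices and coordinate projections, so $\|V_{E,r}\|_2\le1$.

Fix $I$, and define $V_Z$ by $\mathcal X(Z)|_I=V_Z\zeta$. Parseval's identity gives $\|V_Z\|_F=\|Z\|_B$. The matrix of an atom $xe_r$ is $x^T\otimes V_{B,r}$, so $\|V_Z\|_2\le\|Z\|_{\mathcal A(B)}$.

Let $\mathcal S$ consist of the atoms $xe_r$ with $r\in\mathcal G$ and $x$ in a $1/2$-net of the unit sphere, chosen so that $|\mathcal S|\le e^{C\kappa}$. By (2), the atomic unit ball lies in $4\operatorname{conv}\mathcal S$.

We bound its covering numbers by Maurey's method. Given a point of $\operatorname{conv}\mathcal S$, draw $q$ independent elements of $\mathcal S$ with that mean. For fixed contractions $V_1,\dots,V_q$ of dimensions at most $L^2$ and independent signs $\varepsilon_s$, we have $\mathbb E\|\sum_s\varepsilon_sV_s\|_2\le C\sqrt{q\log L}$ [20, Theorem 4.1.1]. By symmetrization, some average of $q$ elements lies within $C\sqrt{(\log L)/q}$ of the point. Thus, for $\rho\le1$, the set $\{V_Z:\|Z\|_{\mathcal A(B)}\le1\}$ satisfies

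$$\log\mathcal N(\rho)\le\min\big\{C\kappa\rho^{-2}\log L,\ 2L^3\log(3/\rho)\big\},$$

where the second bound is volumetric. Splitting the integral at $\rho=L^{-2}$ gives $\gamma\le C\Gamma$, and the same bound holds for subsets.

Apply (10) with $s=5\log L$ to the arrays with $\|Z\|_{\mathcal A(B)}\le1$ and $\|Z\|_B=u:=C_3\Gamma$. For large $C_3$, all of them satisfy

$$\|\mathcal X(Z)\|_I^2\ge u^2-C\Gamma(\Gamma+u)\ge u^2/4 .$$

By scaling, every $Z$ satisfies either $\|Z\|_B\le u\|Z\|_{\mathcal A(B)}$ or $\|Z\|_B\le2\|\mathcal X(Z)\|_I$. A union bound over the at most $L^2$ intervals completes the proof. ∎

## Appendix B: Proof of Lemma 2

Define the array $\xi$ by $\omega'^H\mathcal X(Z)=\sum_m\xi(m)^HZ(m)$. For $E\subset\mathcal J^2$, let

$$\theta_E=\sup_r\Big\|\sum_{m\in E}\xi(m)\overline{e_r(m)}\Big\|_2\le4\max_{xe_r\in\mathcal S}|\omega'^HV_{E,r}Dx| .$$

Apply (10) to the single matrix $x^T\otimes V_{E,r}$ with $s=C\kappa$, and then the Gaussian tail bound conditionally on $D$. For any fixed family of at most $2L^4$ sets $E$, a union bound gives, with probability at least $1-C/L$,

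$$\theta_E\le C\sigma\sqrt\kappa\Big(\sqrt{|E|/L}+\sqrt\kappa\,\sup_r\|V_{E,r}\|_2\Big). \tag{11}$$

Partition $B$ into the products $Q$ of a window of $I$ and a window of $\mathcal J$. Let $E_0$ be the union of those with $|Q|\le\kappa L$. We use (11) for all boxes and for the sets $E_0$ arising from all $I$.

*Small boxes.* We have $|E_0|\le C\kappa L\log^2L$. Moreover, $E_0$ is a union of at most $C\log L$ product sets, so $\|V_{E_0,r}\|_2\le C\log L$. Hence $\theta_{E_0}\le C\sigma\sqrt\kappa\,\Gamma$. The contribution of $E_0$ is thus at most $C\sigma\sqrt\kappa\,\Gamma\|Z\|_{\mathcal A(B)}$.

*Large boxes.* Let $|Q|>\kappa L$. Suppose that $Q$ has levels $(a_1,a_2)$ and belongs to the corner $v$, and measure coordinates from $v$. By (11),

$$\theta_Q\le C\sigma\sqrt{\kappa\,2^{a_1+a_2}/L}.$$

Set $U_0=\{0\}$ and $U_a=\{s\geq 0:2^{a-2}<s+1\le2^{a-1}\}$ for $a\ge1$. Let $U=U_{a_1}\times U_{a_2}$, so that $|U|\ge2^{a_1+a_2}/16$. Define the block matrix

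$$\Xi_Q[u,u']=\frac{\sqrt L}{|U|}\,\frac{1_U(u)\,(1_Q\xi)(u+u')}{w(u)w(u')} .$$

If $l\in Q$ and $u\in U$, then $u$ and $u'=l-u$ are valid indices of $\mathcal H_v$. In coordinate $\iota=1,2$, both $u_\iota+1$ and $u'_\iota+1$ lie strictly between $2^{a_\iota-2}$ and $2^{a_\iota+1}$. In particular,

$$\operatorname{Tr}\big(\Xi_Q^H\mathcal H_v(Z)\big)=\sum_{m\in Q}\xi(m)^HZ(m).$$

By Parseval's identity, the Hankel matrix $[(1_Q\xi)(u+u')]$ has spectral norm at most $\theta_Q$. Accounting for the weights,

$$\|\Xi_Q\|_2\le C\sqrt L\,2^{-(a_1+a_2)/2}\theta_Q\le C\sigma\sqrt\kappa .$$

Distinct boxes at the same corner whose levels agree modulo 3 use disjoint rows and disjoint columns. There are nine residue classes, so the sum of all $\Xi_Q$ at one corner also has norm at most $C\sigma\sqrt\kappa$. By duality of the spectral and nuclear norms, the large boxes contribute at most $C\sigma\sqrt\kappa\,\Omega_B(Z)$. ∎

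## Appendix C: Proof of Lemma 3

For (i), write $1_BZ=\int z(r)e_r\,dr$, so that $\int\|z\|_2^2=L\|Z\|_B^2$. On $B\ominus F$ we have $\phi Z=\int\hat\phi(r)z(r)e_r\,dr$. The first bound follows from Parseval's identity and the second from the Cauchy–Schwarz inequality.

For (ii), let the initial subinterval be $S$, and let the overlap have $q\ge L/25$ points. Put $\chi(s)=q^{-1}\sum_{l=0}^{q-1}1_S(s+l)$. On the side in question, $\chi=0$ outside $S$, and $\chi=1$ outside the final subinterval.

By the Cauchy–Schwarz inequality, the Fourier transform of $\chi$ has $L^1$ norm at most $\sqrt{|S|/q}\le5$. Multiplication by $\chi$ or $1-\chi$ therefore increases atomic norms by a factor of at most 6. If $Z_1,Z_2$ are sums of atoms representing $Z$ on $P,P'$, then $Z=\chi Z_1+(1-\chi)Z_2$ on $B$. ∎

## Appendix D: Proof of Lemma 4

We replace the projector used in [10] by a triangular factor, as in half-plane prediction theory [21].

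Let $Q=[0,b]\times[0,n]$, ordered so that the second coordinate is nondecreasing. Define the unit vectors $u_r=|Q|^{-1/2}e_r|_Q$ and the matrix

$$S=\mathbf I+\epsilon'^{-2}\sum_ju_{r_j}u_{r_j}^H .$$

Let $S^{-1}=W^HW$ be the Cholesky factorization, with $W$ upper triangular and of positive diagonal. Define

$$g(r)=u_r^HWu_r=\frac1{|Q|}\sum_{m,m'}W_{mm'}e_r(m'-m),\qquad\hat\phi=1-g .$$

By triangularity, $\phi$ is supported in $[-b,b]\times[0,n]$. Since $S\succeq\mathbf I$, we have $|g|\le1$. Since $S\succeq\mathbf I+\epsilon'^{-2}u_{r_j}u_{r_j}^H$,

$$|g(r_j)|^2\le u_{r_j}^HS^{-1}u_{r_j}\le\epsilon'^2 .$$

Finally, $\int g=\operatorname{Tr}(W)/|Q|$ and $1-x\le-\log x$, so

$$\|\phi\|_2^2=\int|1-g|^2\le2-2\int g\le-\frac2{|Q|}\sum_m\log W_{mm}=\frac{\log\det S}{|Q|}.$$

Hadamard's inequality, applied to the $R\times R$ Gram form of this determinant, gives $\det S\le(1+\epsilon'^{-2})^R$. The other orientations follow by changing the ordering. ∎

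## Appendix E: Proof of Lemma 5

By reflection, it suffices to treat $F=[0,n]^2$. For $|x|\le1/2$, the Fejér kernel

$$\mathcal F_d(x)=\Big|\frac1{d+1}\sum_{s=0}^de^{i2\pi sx}\Big|^2$$

satisfies $\mathcal F_d(x)\le\min\{1,(2(d+1)x)^{-2}\}$ and $\int\mathcal F_d=1/(d+1)$. For $d\ge1$, it also satisfies $1-\mathcal F_d(x)\ge c\min\{1,d^2x^2\}$.

### A. Condition (i)

We claim that in each coordinate there is a 1D filter $\psi$, supported in $[0,n]$, with

$$\|1-\hat\psi\|_\infty\le1,\qquad|1-\hat\psi|\le\epsilon/3\ \text{ at the shifts},\qquad\|\psi\|_2^2\le CR\min(R,\Lambda)/L .$$

The bound $CR\Lambda/L$ follows from Lemma 4 with $b=0$.

For the bound $CR^2/L$, we use polynomials of the type studied by Halász; see [22]. Let $d=\lfloor n/R\rfloor\ge1$. By the Fejér–Riesz theorem, there is a polynomial $q$ of degree at most $d$, with no zeros in the open unit disk, such that $q(0)>0$ and $|q(e^{i2\pi x})|^2=1-\mathcal F_d(x)$. The bounds on $\mathcal F_d$ give

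$$\log q(0)=\tfrac12\int\log(1-\mathcal F_d)\ge-C/d .$$

Let $x_j$ be the relevant coordinate of the shifts, namely $f_j$ or $-\tau_j$, and set

$$1-\hat\psi(x)=\prod_jq\big(e^{i2\pi(x-x_j)}\big).$$

This product is bounded by one and vanishes at each $x_j$. As in Appendix D, $\|\psi\|_2^2\le2-2q(0)^R\le CR^2/L$, which proves the claim.

The tensor product $\phi$ of the two 1D filters has accuracy $\epsilon$, and satisfies $\|\hat\phi\|_\infty\le4$ and $\|\phi\|_2\le CR\min(R,\Lambda)/L$. Under (i), it belongs to $\Phi_F$ with $M=4$.

### B. Condition (ii)

Let $\delta=2.38\nu/N$, which is at most $1/2$ under (ii). Consider one class of shifts. We first prove an inequality of Ingham type by the standard argument [23].

Let $g(\tau,f)=\cos(\pi\tau/\delta)\cos(\pi f/\delta)$ on the square of side $\delta$ centered at zero, and $g=0$ elsewhere. For scalars $\alpha_j$, put $u=\sum_j\alpha_jg(\cdot-r_j)$. The translates have essentially disjoint supports. Hence the Fourier coefficients of $u$ satisfy

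$$\sum_m|\hat u(m)|^2=\frac{\delta^2}4\|\alpha\|_2^2,\qquad\sum_m\|m\|_2^2|\hat u(m)|^2=\frac1{2\delta^2}\sum_m|\hat u(m)|^2 .$$

Since $2(0.72)^2>1$, Markov's inequality places a fixed fraction of the energy in the disk $\|m\|_2\le0.72/\delta$. Using $|\hat g|\le\delta^2$, we get

$$\sum_{\|m\|_2\le0.72/\delta}\Big|\sum_j\alpha_je_{r_j}(m)\Big|^2\ge c\,\delta^{-2}\|\alpha\|_2^2 .$$

By duality, there are trigonometric polynomials $g_j$ with spectrum in this disk and coefficient norm at most $C\delta$, such that $g_j(r_j)=1$ and $g_j$ vanishes at the other shifts of the class. The Cauchy–Schwarz inequality gives $\|g_j\|_\infty\le C$.

Let $d=\lfloor0.04/\delta\rfloor$ and $s=\lfloor0.72/\delta\rfloor+d$. Summing over the class, define

$$\hat\psi(r)=\sum_jg_j(r)\,\mathcal F_d(\tau-\tau_j)\,\mathcal F_d(f-f_j)\,e_{r-r_j}(s,s).$$

Then $\hat\psi=1$ on the class, and $\psi$ is supported in $[0,2s]^2$. Separation and the decay of $\mathcal F_d$ give $\|\hat\psi\|_\infty\le C$. Also $\int|\hat\psi|\le CR\delta^2$, so $\|\psi\|_2^2\le CR\delta^2$.

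Define $\phi$ by $1-\hat\phi=\prod(1-\hat\psi)$, with one factor for each class. It equals one at all the shifts, in the sense that $\hat\phi(r_j)=1$. Its support lies in $[0,n]^2$, because $2s\nu\le1.52N/2.38<0.64N$. Telescoping the product gives

$$\|\hat\phi\|_\infty\le C_4^\nu,\qquad\|\phi\|_2\le C_4^\nu\sqrt R/L .$$

Under (ii), $\phi$ belongs to $\Phi_F$ with $M=\lceil C_4^\nu\rceil\le L$. ∎

## Appendix F: Proof of Theorem 2

The hypothesis allows us to assume that $L$ is large. The points $(5s/L,5s'/L)$ with $0\le s,s'<\lfloor L/5\rfloor$ are $(2.38/N)$-separated. Choose $R$ disjoint groups of $L$ such points.

Draw $r_j$ uniformly from the $j$th group and $h_j$ uniformly from the sphere, all independently. Set $c_j=\alpha$, where $\alpha^2=\sigma^2\kappa/(32L)$. Let $\vartheta_j$ be the tensor product of $h_j$ with the indicator vector of $r_j$, and let $\vartheta=(\vartheta_1,\dots,\vartheta_R)$.

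The exponentials involved are orthogonal on $B=\mathcal J^2$. The arrays of two parameters $\vartheta,\vartheta'$ therefore differ by $\alpha\sqrt L\|\vartheta-\vartheta'\|_2$ in $\|\cdot\|_B$, and by at most $\alpha\sqrt{2R}\|\vartheta-\vartheta'\|_2$ in the atomic norm. On the event $\mathcal E_0$ of Lemma 1, the condition $L\ge CR\Gamma^2$ gives

$$\|y^*_\vartheta-y^*_{\vartheta'}\|_2\ge\tfrac14\alpha\sqrt L\,\|\vartheta-\vartheta'\|_2 .$$

Let $\rho=\alpha\sqrt{LR}/32$. If two signals lie in one ball of radius $\rho$, then $\|\vartheta-\vartheta'\|_2^2\le R/16$. Hence $\|\vartheta_j-\vartheta_j'\|_2\le1/2$ for at least $R/2$ indices.

For fixed $\vartheta'_j$, this inequality forces $r_j=r_j'$ and $|\langle h_j,h_j'\rangle|^2\ge3/4$, which has probability $4^{1-K}/L$. So, for every $D$ in $\mathcal E_0$, each ball of radius $\rho$ contains $y^*$ with prior probability at most

$$2^R\big(4^{1-K}/L\big)^{R/2}\le e^{-R\kappa/4}.$$

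Let $\mathbb P$ be the joint law of $(D,\vartheta,y)$, together with any randomness of the estimator. Let $\mathbb Q$ be the law obtained by replacing $y$ with pure noise. Put $\mathcal E=\mathcal E_0\cap\{\|\hat y-y^*\|_2\le\rho\}$.

Under $\mathbb Q$, the estimate is independent of $\vartheta$ given $D$, so $\mathbb Q(\mathcal E)\le e^{-R\kappa/4}$. Moreover,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\|y^*\|_2^2/\sigma^2=R\kappa/32 .$$

The data processing inequality gives

$$\mathbb P(\mathcal E)\le\frac{R\kappa/32+\log2}{R\kappa/4}\le\frac14 .$$

Thus $\|\hat y-y^*\|_2^2>\rho^2=2^{-15}\sigma^2R\kappa$ with probability at least $3/4-C/L\ge1/2$. By averaging, the same holds for some fixed choice of the shifts. ∎
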